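# Direct and Inverse Theorems for Iterated Transformation-Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Marron proposed applying Johnson transformations repeatedly before kernel smoothing, and observed that the result behaves like a variable bandwidth estimate. This paper turns that observation into a two-sided theorem. Give each step its own location and scale, measure error in $L^1$, and let the density satisfy $\int f^{1+\delta}+\int|x|^\delta f<\infty$ for some $\delta>0$. Then transforming $f$ toward a polynomial target such as beta(4,4) in $m$ steps is equivalent to approximating $f$ by $m$ polynomial pieces with free knots and logarithmic degree. The equivalence holds up to constants, logarithmic factors in $m$, and a remainder below any prescribed power of $1/m$. The parameters of the steps are unrestricted. For the same densities and the Gaussian kernel, choosing $m$ steps from the data, by any rule, changes the error by $O\{(m\log^3n/n)^{1/2}\}$. We also give a stopping rule, based on a joint search over the steps, for which the kernel estimate has asymptotically the risk it would have at the target itself, provided the free-knot smoothness of $f$ exceeds 2.

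KEY WORDS: Free-knot spline; Johnson Family; Oracle inequality; Spatial adaptation; Univalent function; Variable bandwidth.

## 1. INTRODUCTION

A kernel estimate with one bandwidth smooths every part of a density by the same amount, which serves poorly when the density has both sharp and flat regions. The transformation method first applies an increasing map $W$ to the i.i.d. sample $X_1,\dots,X_n$, and then estimates their density $f$ by

$$\hat f_{W,h}(x)=n^{-1}\sum_i W'(x)\,\varphi_h\{W(x)-W(X_i)\},\tag{1.1}$$

where $\varphi_h$ is the $N(0,h^2)$ density. The hope, going back to Devroye and Györfi (1985) and Wand, Marron and Ruppert (1991), is to exchange $f$ for a density that is easy to estimate.

Yang and Marron (1999) built $W$ by iterating the three families of Johnson (1949). They aimed at beta(4,4), which Terrell (1990) had shown to be the least rough density of given variance. They proved that one step reduces roughness under a nondegeneracy condition, and found in examples that iteration imitates a variable bandwidth. This leaves three questions. How much can $m$ steps do? What does it cost to choose them from the data? Can iteration really make $f$ as easy to estimate as the target?

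We answer these questions in $L^1$, the natural norm here because it is invariant under transformation. Under a mild integrability condition, and up to logarithmic factors, one Johnson step is worth exactly one free knot. In one direction, iteration handles any pattern of peaks, jumps, gaps and tails as economically as a spline with ideally placed knots. In the other, no choice of parameters does better.

The second statement does not follow from counting parameters. Deep ReLU networks of fixed width outperform splines with equally many parameters by a power (Yarotsky 1998). For smooth networks with $m$ units and $O(m)$ unrestricted parameters, the general bound on the Vapnik–Chervonenkis dimension is of order $m^4$ (Karpinski and Macintyre 1997). Our argument uses a special feature of Johnson's system: a composition of $m$ steps is univalent in every complex disc, centered in its domain, that avoids a certain set of $2m$ points.

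The closest statistical work is that of Ruppert and Cline (1994) and Hössjer and Ruppert (1995), who iterate a nonparametric transformation a fixed number of times for smooth densities, and of Devroye and Lugosi (2001), who select among Box–Cox or piecewise linear transformations. Wang and Marzouk (2022) obtain minimax rates with nonparametric classes of transformations. Compositions of elementary maps also appear in machine learning; see Rios and Tobar (2019). There, Li, Lin and Shen (2023) prove density theorems, Cheng, Li, Lin and Shen (2026) characterize the time a flow needs to reach a target, and Koehler, Mehta and Risteski (2021) bound depth from below under Lipschitz restrictions. These results do not determine how many steps from a fixed parametric family a given density needs. The form of our main theorem is modeled on the comparison of rational functions with free-knot splines (Petrushev and Popov 1987).

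Section 2 states the main theorem and gives the stopping rule. Section 3 applies them to particular classes of densities. Section 4 states the two properties of the Johnson Families on which everything rests. Section 5 has the conclusions, and the proofs are in the Appendix.

## 2. THE THEORY AND METHOD

A *Johnson step* is a map

$$g(x)=a+b\,\psi(cx+d),\qquad bc>0,\tag{2.1}$$

where $\psi$ is $\log$, $\operatorname{arsinh}$ or $\operatorname{artanh}$. These are Families 1, 2 and 3 of Yang and Marron, with location and scale left free as in Johnson (1949). Let $\mathcal J_m$ be the set of compositions of at most $m$ steps, where an increasing affine map counts as zero steps. Each $W\in\mathcal J_m$ maps an open interval $I_W$ onto $\mathbb R$.

Fix a target density $q$ that equals a polynomial on $[-1,1]$ and vanishes elsewhere. The main example is beta(4,4), $q(y)=\frac{35}{32}(1-y^2)^3$. The density that $W$ transforms exactly into $q$ is $q_W=q(W)W'$, taken as zero off $I_W$. The best that $m$ steps can do for $f$ is therefore measured by

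$$e_m(f)=\inf_{W\in\mathcal J_m}\|f-q_W\|_1 .$$

Let $\mathcal P_{k,r}$ be the set of functions that are polynomials of degree at most $r$ on each of at most $k$ disjoint bounded intervals, and vanish elsewhere. Put

$$\sigma_{k,r}(f)=\inf_{P\in\mathcal P_{k,r}}\|f-P\|_1,\qquad \tau_L(f)=e^{-L}+\Pr\{|X_1|>e^L\text{ or }f(X_1)>e^L\}.$$

The first quantity is the usual benchmark for ideal local smoothing. The second is a remainder that tends to zero as $L\to\infty$.

**Theorem 2.1** *There is an integer $C$, depending only on $q$, such that for every density $f$ and all integers $L\ge2$ and $1\le k\le e^L$,*

$$e_{kL^C}(f)\le C\{\sigma_{k,L}(f)+\tau_L(f)\},\tag{2.2}$$

$$\sigma_{CkL,\,L}(f)\le e_k(f)+C\tau_L(f).\tag{2.3}$$

*Steps from Family 2 alone suffice in (2.2).*

For the remaining results of Sections 2 and 3 we assume:

- A1. $\int f^{1+\delta}+\int|x|^\delta f(x)\,dx\le A$ for some $\delta>0$ and $A<\infty$.

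This allows jumps, gaps, algebraic poles and algebraic tails. By Markov's inequality it gives $\tau_L(f)\le e^{-L}+Ae^{-\delta L}$. Taking $L$ to be a large multiple of $\log k$ then makes the remainder smaller than any prescribed power of $1/k$.

Define the *free-knot smoothness* of $f$ by

$$s(f)=\sup\{s\ge0:\ \sigma_{k,r}(f)=O(k^{-s})\text{ for some fixed }r\}.$$

On a bounded interval, this is the supremum of the $s$ for which $f$ lies in the Besov space $B^s_{p,p}$ with $1/p=s+1$ (DeVore 1998, Section 6).

**Corollary 2.1** *Under A1, $\ \sup\{s\ge0: e_m(f)=O(m^{-s})\}=s(f)$.*

We now turn to estimation. Let $n\ge3$ and $1/n\le h\le1$. In (1.1), the sum runs over those $i$ with $X_i\in I_W$ and $|W(X_i)|\le n$, and the estimate is zero off $I_W$. No observation is dropped if $W$ is defined on the whole sample and the transformed sample is standardized. For fixed $W$ and $h$, write $R_n(W,h)=E\|\hat f_{W,h}-f\|_1$.

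**Theorem 2.2** *Under A1 there is a constant $C=C(\delta,A)$ such that, with probability at least $1-2/n$,*

$$\big|\,\|\hat f_{W,h}-f\|_1-R_n(W,h)\,\big|\le C(m\log^3n/n)^{1/2}$$

*simultaneously for all $m\ge1$, $W\in\mathcal J_m$ and $h\in[1/n,1]$.*

This covers every rule for choosing $W$ and $h$ in these ranges, including the stepwise rule of Yang and Marron. After as many as $o(n^{1/5}/\log^3n)$ steps, the error still agrees to within $o(n^{-2/5})$ with the risk computed as though the choice had been made in advance.

It remains to choose the steps and their number. Let $\mu_n$ be the empirical measure, and let

$$D_k(W)=\sup_S\Big|\mu_n(S)-\int_Sq_W\Big|,$$

where $S$ ranges over unions of at most $k$ intervals.

**Stopping Rule:**

- *Let $\hat m$ be the least $m\ge1$ for which some $W\in\mathcal J_m$ with rational parameters satisfies $D_k(W)\le5(k\log n/n)^{1/2}$ for all $k\ge m$.*
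- *Let $\hat W$ be the first such $W$ in a fixed enumeration.*

The rule always stops, because every $W$ passes when $m=n$. Rational parameters serve only to make it measurable. Taking the simplest fit that passes tests of this kind is an idea of Davies and Kovac (2004). The same distances are used for piecewise polynomials by Acharya, Diakonikolas, Li and Schmidt (2017).

Let $r_n(h)$ be the $L^1$ risk of the ordinary Gaussian kernel estimate when the data come from $q$. Put

$$\epsilon_n=\min_{m\ge1}\{e_m(f)+(m\log n/n)^{1/2}\}.$$

**Theorem 2.3** *Under A1 there is a constant $C=C(\delta,A,q)$ such that, with probability at least $1-2/n$, we have $\hat m\le2n\epsilon_n^2/\log n$ and*

$$\|q_{\hat W}-f\|_1\le C\epsilon_n\log n,\tag{2.4}$$

$$\sup_{1/n\le h\le1}\big|\,\|\hat f_{\hat W,h}-f\|_1-r_n(h)\,\big|\le C\epsilon_n\log n.\tag{2.5}$$

All these $L^1$ errors are at most 2, so (2.4) and (2.5) also hold in expectation.

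## 3. APPLICATIONS

We first ask when iteration makes $f$ as easy to estimate as beta(4,4). For that target, $\inf_hr_n(h)$ is of exact order $n^{-2/5}$, and the best bandwidth is of order $n^{-1/5}$ (see Devroye and Györfi 1985, Chapter 5).

**Theorem 3.1** *Assume A1, and let $q$ be the beta(4,4) density.*

*(1) If $s(f)>2$, then $\hat m=o_P(n^{1/5})$, and for every sequence $h_n\in[1/n,1]$,*

$$E\|\hat f_{\hat W,h_n}-f\|_1\big/r_n(h_n)\to1 .$$

*(2) Conversely, let $h_n\asymp n^{-1/5}$. Suppose that for each large $n$ there are a sample of size $n$ and a composition $W_n$ of $O(n^{1/5})$ steps such that $W_n$ maps all but $O(n^{3/5})$ of the sample into $[-1,1]$, and $\|\hat f_{W_n,h_n}-f\|_1=O(n^{-2/5})$. Then $s(f)\ge2$.*

In (1) the constant is attained as well as the rate. The function $r_n$ does not involve $f$, so the bandwidth need not be estimated. Part (2) holds for each individual density, even if the steps are chosen with knowledge of $f$.

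The estimate $q_{\hat W}$, which omits the kernel step, is not limited to the rate $n^{-2/5}$.

**Corollary 3.1** *Let $0<p\le\infty$ and $s>\max(0,1/p-1)$. Uniformly over densities in a ball of $B^s_{p,\infty}[0,1]$,*

$$E\|q_{\hat W}-f\|_1\le Cn^{-s/(2s+1)}\log^Cn,$$

*where $C$ depends on $q$ and the ball.*

Apart from the logarithm this is the minimax rate, and the rule does not use $s$ or $p$. Spline and wavelet estimates are known to adapt in this way. The corollary shows that iterating a four-parameter family does so too.

**Corollary 3.2** *Let $f$ be a finite mixture of normal, Student, gamma, beta, lognormal or Pareto densities, with any locations and scales. Then, for constants $c,C>0$ depending on $f$ and $q$,*

$$e_m(f)\le C\exp(-m^c),\qquad E\|q_{\hat W}-f\|_1\le Cn^{-1/2}\log^Cn .$$

*In particular $s(f)=\infty$, so Theorem 3.1(1) applies.*

This includes all the target densities in Yang and Marron's simulations.

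## 4. JOHNSON FAMILIES AND VARIABLE BANDWIDTHS

Both halves of Theorem 2.1 come from comparing a transformation with a bandwidth function. The first comparison says that every composition is smooth on a scale set by a few points.

**Theorem 4.1** *For each $W\in\mathcal J_m$ there is a set $\Sigma_W\subset\mathbb C$ of at most $2m$ points with the following property. If an open disc is centered in $I_W$ and does not meet $\Sigma_W$, then $W$ continues to a holomorphic injective function on that disc.*

For example, Bieberbach's inequality gives $|W''(x)/W'(x)|\le4/\operatorname{dist}(x,\Sigma_W)$. The constant does not depend on $m$ or on the parameters. The underlying fact, that functions with finitely many singular values keep this property under composition, is standard in complex dynamics (see Eremenko and Lyubich 1992).

The second comparison says that any Lipschitz bandwidth function $\rho$ can be absorbed in about $\int dx/\rho(x)$ steps. This integral is the usual effective number of parameters of a smoother with local bandwidth $\rho$.

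For increasing diffeomorphisms $S,T$ of a compact interval $I$ onto their images, let $\Delta(S,T)$ be the maximum of $\log(S'/T')$ on $I$ minus its minimum. The *cost of $T$ on $I$ at accuracy $\epsilon$* is the least number of Family 2 steps in a composition $W$ with $\Delta(W,T)\le\epsilon$. It is unchanged by increasing affine changes of either variable, and it does not increase when $I$ is made smaller.

**Theorem 4.2** *Let $L\ge2$ be an integer, and let $\rho:\mathbb R\to[e^{-L},1]$ have Lipschitz constant at most 1. Let $S'=e^u$, where $u\in C^\infty(\mathbb R)$ satisfies*

$$|u|\le L,\qquad|u^{(j)}|\le j!^2\rho^{-j}\quad(j\ge1).$$

*Then at accuracy $e^{-L}$, the costs of $S$ on $[-1,1]$ and of $S^{-1}$ on $S([-1,1])$ are at most*

$$L^C\int_{-1}^1dx/\rho(x),$$

*where $C$ is an absolute constant.*

The difficulty is that a Johnson step acts on the whole line and its inverse is not a step. A local change must be assembled from many steps whose effects elsewhere cancel to exponential accuracy.

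## 5. CONCLUSIONS

For $L^1$ error and densities satisfying A1, we have shown that:

1. the number of Johnson steps a density needs is, up to logarithmic factors and a negligible remainder, the number of free knots it needs (Theorem 2.1);
2. choosing $o(n^{1/5}/\log^3n)$ steps from the data affects the error by $o(n^{-2/5})$, whatever the rule (Theorem 2.2);
3. a data-driven composition makes every density with $s(f)>2$ asymptotically as easy to estimate as beta(4,4), and under the conditions of Theorem 3.1(2) the threshold 2 cannot be lowered.

The powers of the logarithms have not been optimized, and the one in (2.2) is large. The stopping rule searches over all the steps jointly. We do not claim that it is fast to compute, or that choosing one step at a time attains (2.2).

## APPENDIX

Constants $C$ and $c$ may change from line to line. We prove the inverse results first, then the direct results, and then the statistical ones. Facts on univalent functions are in Duren (1983).

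**Proof of Theorem 4.1.** Let $W_j=g_j\circ\dots\circ g_1$ be the partial compositions. The inverse of $g_j$ is the restriction of a meromorphic function $\Phi_j$ on $\mathbb C$, namely $\exp$, $\sinh$ or $\tanh$ up to affine maps. The derivative of $\psi$ in (2.1) is $1/z$, $(1+z^2)^{-1/2}$ or $1/(1-z^2)$. Hence $g_j$ continues analytically along every path that avoids a set $B_j$ of at most two points.

Let $F_0$ be the identity, and let $F_j=\Phi_1\circ\dots\circ\Phi_j$, defined wherever no pole is met. Put

$$\Sigma_W=\bigcup_jF_{j-1}(B_j),$$

omitting undefined values.

Let $D$ be a disc as in the theorem. Suppose inductively that $W_{j-1}$ is holomorphic on $D$ and that $F_{j-1}\{W_{j-1}(z)\}=z$ there. If $W_{j-1}(z)\in B_j$ for some $z\in D$, then $z\in\Sigma_W$, which is excluded. By the monodromy theorem, $W_j=g_j\circ W_{j-1}$ therefore continues holomorphically to $D$. The identity $\Phi_j\circ W_j=W_{j-1}$ persists on $D$. So $W_j$ meets no pole of $\Phi_j$, and $F_j\{W_j(z)\}=z$. This completes the induction, and the last identity gives injectivity. Q.E.D.

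**Lemma A.1** *Let $Z\subset\mathbb R$ be finite and nonempty, and let $l\ge1$ be an integer. There is a family $\mathcal D$ of at most $C|Z|l$ disjoint dyadic intervals $J\subset[-2^l,2^l]$, with $|J|\ge2^{-l}$ and $\operatorname{dist}(J,Z)\ge4|J|$, whose union $\Omega$ satisfies*

$$\int_{\Omega^c}f\le\tau_L(f)+10|Z|e^L2^{-l}\quad\text{whenever }e^L\le2^l.\tag{A.1}$$

*Let $D_J$ be the disc of radius $2|J|$ about the midpoint of $J$.*

*(1) Suppose $v$ continues from each $J$ to a holomorphic function $v_J$ on $D_J$. Put $M(v)=\sum_J|J|\sup_{D_J}|v_J|$. For integers $t,r\ge1$ there is a function $P$, zero off $\Omega$ and polynomial of degree at most $r$ on each of $t$ equal parts of each $J$, with*

$$\int_\Omega|v-P|\le(3t)^{-r}M(v).$$

*(2) If $Z$ contains the real parts of the points of $\Sigma_W$, then for each $J\subset I_W$,*

$$\sup_{D_J}|W'|\le C\inf_JW',\qquad\operatorname{diam}W(D_J)\le C|W(J)|.\tag{A.2}$$

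*If $Z$ also contains $W^{-1}(\pm1)$, then $M(q_W)\le C$, where $C$ depends only on $q$.*

*Proof.* Take the maximal dyadic intervals with the stated properties. If one has length less than $2^l$, its parent fails the distance condition, so it lies within $9|J|$ of $Z$. There are thus at most $C|Z|$ intervals of each length. Uncovered points of $(-2^l,2^l)$ lie within $5\cdot2^{-l}$ of $Z$, which gives (A.1).

For (1), use the Taylor polynomial at the midpoint of each part. The part has half-length $|J|/(2t)$, and its midpoint is at least $3|J|/2$ from the boundary of $D_J$. Cauchy's estimates give the bound.

For (2), Theorem 4.1 shows that $W$ is univalent on the disc concentric with $D_J$ and twice as large. Koebe's distortion theorem gives (A.2). If $W^{-1}(\pm1)\in Z$, then on each $J$ either $q_W=0$ or $W(J)\subset(-1,1)$. In the latter case $|W|\le C$ on $D_J$, so $J$ contributes at most $C|W(J)|$ to $M(q_W)$. These intervals $W(J)$ are disjoint and lie in $(-1,1)$. Q.E.D.

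**Proof of (2.3).** Let $W\in\mathcal J_k$. Use Lemma A.1 with $l=5L$ and $Z=\operatorname{Re}\Sigma_W\cup W^{-1}\{\pm1\}$. Since $|Z|\le4k\le4e^L$, (A.1) gives $\int_{\Omega^c}f\le C\tau_L(f)$. Approximate $q_W$ by part (1) and take the infimum over $W$. This gives

$$\sigma_{CtkL,\,r}(f)\le e_k(f)+C\tau_L(f)+C(3t)^{-r}.\tag{A.3}$$

Now put $t=1$ and $r=L$. Q.E.D.

Theorem 4.2 requires four lemmas. The first controls errors in a composition.

**Lemma A.2** *Let $T=T_M\circ\dots\circ T_1$, where the $T_j:I_{j-1}\to I_j$ are increasing $C^2$ diffeomorphisms of compact intervals. Suppose that each tail $R_j=T_M\circ\dots\circ T_{j+1}$ satisfies $|I_j|\sup|R_j''/R_j'|\le H$. If $W_j:I_{j-1}\to I_j$ are increasing diffeomorphisms with $\Delta(W_j,T_j)\le\epsilon\le1$, then*

$$\Delta(W_M\circ\dots\circ W_1,\,T)\le M(1+4H)\epsilon .$$

*Proof.* The ratio $W_j'/T_j'$ equals 1 somewhere, so $|W_j-T_j|\le2\epsilon|I_j|$. Hence $\Delta(R_j\circ W_j,R_j\circ T_j)\le\epsilon+4H\epsilon$. Now replace the factors one at a time, beginning with $T_1$. The result follows because $\Delta$ obeys the triangle inequality and is unchanged by a common inner diffeomorphism. Q.E.D.

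An affine adjustment can always make $W_j$ map onto $I_j$, and it adds no steps.

The next lemma is the main construction. It first obtains polynomial accuracy on a complex neighborhood of $[-1,1]$. A fixed point argument then converts this to exponential accuracy on the interval. The conclusion is analogous to the Solovay–Kitaev theorem for matrix groups (Dawson and Nielsen 2006), and the use of conjugation to produce new directions is standard in control theory.

Let $\mathcal E$ be the closed region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $e^{1/N}$. Let $\|\cdot\|$ be the supremum norm on $\mathcal E$.

**Lemma A.3** *There is an absolute constant $C$ with the following property. Let $N\ge C$ be an integer, and let $T$ be holomorphic near $\mathcal E$ and real on $[-1,1]$, with $\|T-\mathrm{id}\|\le N^{-C}$. Then the cost of $T$ on $[-1,1]$ at accuracy $e^{-N}$ is at most $N^C$.*

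*Proof.* Write $x\preceq y$ if $x\le N^Cy$ for an absolute constant $C$.

*Step 1: a spanning set.* Let $\Gamma$ be the confocal ellipse whose semi-axes sum to $\exp(1/N+1/N^3)$. Its distance from $\mathcal E$ is at least $N^{-3}\sinh(1/N)\ge N^{-4}$. Let $\mathcal E^+$ be the $N^{-4}/2$ neighborhood of $\mathcal E$.

Call $(a,s)\in[-2,2]\times(0,\infty)$ *admissible* if the two rays $a\pm i[\sqrt s,\infty)$ stay at least $N^{-4}/4$ from $\mathcal E^+$. In that case

$$|(z-a)^2+s'|\ge N^{-8}/16\qquad(z\in\mathcal E^+,\ s'\ge s),\tag{A.4}$$

so the principal branch $v_{a,s}(z)=\{(z-a)^2+s\}^{3/2}$ is holomorphic on $\mathcal E^+$. If $s\preceq1$, its partial derivatives of order at most four in $(z,a,s)$ are $\preceq1$ in modulus.

Let $p$ be a real polynomial of degree at most $N^3$. By the Bernstein–Walsh inequality, $|p|\le e\|p\|$ on $\Gamma$. Apply Cauchy's formula on $\Gamma$, pairing each point $\zeta=a+ib$ of the upper half $\Gamma^+$ with its conjugate. For $z\in\mathcal E$ this gives

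$$p(z)=\int_{\Gamma^+}\frac{\alpha(\zeta)(z-a)+\beta(\zeta)}{(z-a)^2+b^2}\,|d\zeta|,$$

where $\alpha$ and $\beta$ are real, linear in $p$, and bounded by $C\|p\|$. Since $1/w=\int_0^\infty(w+t^2)^{-3/2}dt$ for $w\notin(-\infty,0]$,

$$p=\int_{\Gamma^+}\int_0^\infty\Big[\tfrac43\alpha\,\partial_a\partial_s^2v_{a,s}-\tfrac83\beta\,\partial_s^3v_{a,s}\Big]_{s=b^2+t^2}\,dt\,|d\zeta| .$$

The pairs $(a,s)$ occurring here are admissible. They remain so if $s$ is increased or if $a$ is moved by at most $N^{-4}/4$. The integrand is $\preceq\|p\|$ in modulus, and is $O(t^{-3}\|p\|)$ for large $t$.

Restrict $t$ to $[N^{-C},N^C]$. Next, freeze the derivatives of $v$ on the cells of a grid in $(\zeta,t)$, and integrate $\alpha$ and $\beta$ over the cells. Finally, replace the derivatives by forward difference quotients. By the derivative bounds, polynomially small meshes make each of the three errors at most $\|p\|/(48N^3)$.

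We obtain $M\preceq1$ admissible pairs $(a_j,s_j)$, independent of $p$, with $s_j+1/s_j\preceq1$. We also obtain real linear functionals $\theta_j$ such that, with $v_j=v_{a_j,s_j}$,

$$|\theta_j(p)|\preceq\|p\|,\qquad\Big\|p-\sum_{j\le M}\theta_j(p)v_j\Big\|\le\frac{\|p\|}{16N^3}.\tag{A.5}$$

*Step 2: moving in the direction $v_j$.* Consider the Family 2 step

$$\chi(w)=\sqrt5\{\operatorname{arsinh}(2+w)-\operatorname{arsinh}2\}=w-\tfrac15w^2+\tfrac7{150}w^3+O(w^4).$$

Then

$$\chi\{-\chi(-w)\}=w+\tfrac1{75}w^3+O(w^4),\qquad\operatorname{arsinh}w=w-\tfrac16w^3+O(w^4).$$

Let $Q_t(w)=w(1+tw^2)^{-1/2}$, the flow of $\dot w=-w^3/2$, and let $\nu$ be a positive integer. Conjugating the two maps above by dilations gives maps $\xi_+$ and $\xi_-$, of two steps and one step respectively. They are holomorphic for $|w|\le c\sqrt\nu$, and there

$$\xi_\pm(w)=w\pm\frac{w^3}{2\nu}+O(\nu^{-3/2}|w|^4)=Q_{\mp1/\nu}(w)+O(\nu^{-3/2}|w|^4).\tag{A.6}$$

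For real $\theta$ put $U_\theta(y)=\xi_+^{\circ\nu}\{\xi_-^{\circ\nu}(y)+\theta\}$. This is a composition of $3\nu$ steps.

Let $y=(z-a_j)/\sqrt{s_j}$ with $z\in\mathcal E^+$, so that $|y|\preceq1$. We claim that $|1+ty^2|^{-1}\preceq1$ for $0\le t\le1$. This is clear if $t|y|^2\le1/2$. Otherwise $t/s_j\ge c$, and (A.4) applies to

$$1+ty^2=(t/s_j)\{(z-a_j)^2+s_j/t\}.$$

The bound persists on a disc of radius $N^{-C}$ about $y$. On that disc $Q_t$ is holomorphic, and $Q_t$, $Q_t''$ and $1/Q_t'$ are $\preceq1$ in modulus. Let $y'$ lie in the concentric disc of half the radius, and let $\zeta$ be polynomially small. By the inverse function theorem,

$$Q_t(y')+\zeta=Q_t(y''),\qquad\text{where }\ |y''-y'-\zeta(1+ty'^2)^{3/2}|\preceq|\zeta|^2.\tag{A.7}$$

Now follow $y$ through $U_\theta$, writing the current point as $Q_t(y')$ and starting from $t=0$, $y'=y$. By (A.6) and (A.7), each application of $\xi_\pm$ changes $t$ by $\mp1/\nu$ and moves $y'$ by an amount $\preceq\nu^{-3/2}$. The translation by $\theta$ occurs at $t=1$, where (A.7) applies with $\zeta=\theta$. At the end $t=0$ again.

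If $|\theta|+\nu^{-1/2}\le N^{-C}$ with $C$ large, then $y'$ never leaves the half disc, and each $\xi_\pm$ is applied inside its disc of holomorphy. Thus

$$|U_\theta(y)-y-\theta(1+y^2)^{3/2}|\preceq\theta^2+\nu^{-1/2}.$$

Return to the variable $z$ and replace $\theta$ by $s_j\theta$. We get compositions $U_{j,\theta}$ of $3\nu$ steps, holomorphic on $\mathcal E^+$ and continuous in $\theta$, with

$$|U_{j,\theta}(z)-z-\theta v_j(z)|\preceq\theta^2+\nu^{-1/2}.\tag{A.8}$$

*Step 3: moving in the direction $p$.* Let $\eta=N^{-C_1}$ with $C_1$ a large integer, and let $\nu=\eta^{-4}$. For $\|p\|\le\eta$ put

$$W_p=U_{M,\theta_M(p)}\circ\dots\circ U_{1,\theta_1(p)}.$$

This has $3\nu M\preceq1$ steps. Each factor moves points by an amount $\preceq\eta$, so orbits starting in $\mathcal E$ remain in $\mathcal E^+$. By (A.8) and the bound on $v_j'$,

$$\Big\|W_p-\mathrm{id}-\sum\theta_j(p)v_j\Big\|\preceq\eta^2 .$$

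The exponents in the last two bounds do not depend on $C_1$. For $C_1$ large, (A.5) therefore gives

$$\|W_p-\mathrm{id}-p\|\le\eta/(8N^3).\tag{A.9}$$

*Step 4: a fixed point.* If $v$ is holomorphic near $\mathcal E$, its $j$th Chebyshev coefficient is at most $2\|v\|e^{-j/N}$ in modulus. The $j$th Chebyshev polynomial has norm at most $e^{j/N}$. So truncation $\Pi$ of the Chebyshev series at degree $N^3$ has operator norm at most $4N^3$.

We may assume $\|T-\mathrm{id}\|\le\eta/(8N^3)$. By (A.9), the continuous map

$$p\mapsto p+\Pi(T-W_p)=\Pi(T-\mathrm{id})-\Pi(W_p-\mathrm{id}-p)$$

sends the ball $\|p\|\le\eta$ of real polynomials of degree at most $N^3$ into itself. Brouwer's theorem gives a $p$ with $\Pi(T-W_p)=0$. Since $\|T-W_p\|\le1$, for large $N$ we have

$$\sup_{[-1,1]}|T'-W_p'|\le2\sum_{j>N^3}j^2e^{-j/N}\le e^{-N}/10 .$$

Cauchy's estimate gives $T'\ge1/2$ on $[-1,1]$. Hence $\Delta(W_p,T)\le e^{-N}$. Q.E.D.

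Call a function $u$ *$B$-regular* on an interval if $|u^{(j)}|\le B^{j+1}j!^2$ there for all $j\ge0$. This is the Gevrey class of order 2. On intervals of bounded length, regularity is preserved by products, compositions, primitives vanishing at a point, and inversion of maps with derivative at least $1/B$. The new constant depends only on the old ones (see Komatsu 1979). There is also a regular function $\omega:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, which can be built from $e^{-1/x}$.

**Lemma A.4** *If $\log T'$ is $B$-regular on $[-1,1]$, then for integers $N\ge2$ the cost of $T$ on $[-1,1]$ at accuracy $e^{-N}$ is at most $N^C$, where $C$ depends only on $B$.*

*Proof.* Jackson's theorem approximates $u=\log T'$ by a polynomial of degree at most $r$ to within $(\pi/r)^j\sup|u^{(j)}|$, when $r\ge2j$ (Cheney 1966, Chapter 4). Taking $j=N$ and $r=CN^2$ gives a polynomial $p$ with $|u-p|\le e^{-N}/4$.

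For $0\le t\le1$, let $S_t$ be the increasing map of $[-1,1]$ onto itself with $S_t'$ proportional to $e^{tp}$. Then $S_0$ is the identity and $\Delta(S_1,T)\le e^{-N}/2$.

By the Markov and Bernstein–Walsh inequalities, $|p'|\le Cr^2$ within distance $r^{-2}$ of $[-1,1]$. So on the convex $cr^{-2}$ neighborhood of $[-1,1]$ we have $|p|\le C$ and $|\operatorname{Im}p|\le1$. There $|\partial_tS_t|\le C$, and $\operatorname{Re}S_t'>0$, which makes $S_t$ univalent. By Koebe's quarter theorem, the image contains the $c'r^{-2}$ neighborhood of $[-1,1]$. On this last neighborhood the maps

$$T_j=S_{j/M}\circ S_{(j-1)/M}^{-1},\qquad1\le j\le M,$$

are holomorphic and within $C/M$ of the identity.

Apply Lemma A.3 to each $T_j$, with $N'=Cr^2$ in place of $N$ and with $M$ a large fixed power of $N'$. The tails are $S_1\circ S_{j/M}^{-1}$, so Lemma A.2 applies with $H\le Cr^2$. The resulting error is at most $CMr^2e^{-N'}\le e^{-N}/2$, and the number of steps is polynomial in $N$. Q.E.D.

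The next lemma extends a local change to an exponentially long interval.

**Lemma A.5** *Let $T$ be a diffeomorphism of $\mathbb R$ such that $\log T'$ is $B$-regular and vanishes outside $[-1,1]$. Then for integers $N\ge2$ the cost of $T$ on $[-2^N,2^N]$ at accuracy $e^{-N}$ is at most $N^C$, where $C$ depends only on $B$.*

*Proof.* Assume $T(0)=0$. Then $T(y)=y+c_\pm$ for $\pm y\ge1$, with $|c_\pm|\le C$. On $[-\pi/2,\pi/2]$ put

$$\Lambda(\theta)=\arctan(2\tan\theta),\qquad\tilde T=\arctan\circ\,T\circ\tan .$$

We have $\Lambda'=2/(\cos^2\theta+4\sin^2\theta)$. For $\pm\theta\ge\pi/4$ we have $\tilde T'=1/\{\cos^2\theta+(\sin\theta+c_\pm\cos\theta)^2\}$. So $\Lambda$, $\Lambda^{-1}$ and $\tilde T$ have $C$-regular log-derivatives on the closed interval.

For $|x|\le1$,

$$2^{-N}T(2^Nx)=\tan\circ\,(\Lambda^{-1})^{\circ N}\circ\tilde T\circ\Lambda^{\circ N}\circ\arctan(x).$$

The left side is bounded by $C$, so the last factor is used only on a fixed compact subinterval of $(-\pi/2,\pi/2)$. Lemma A.4 thus applies to all $2N+3$ factors. By the chain rule, the tails satisfy the hypothesis of Lemma A.2 with $H\le C^N$. It suffices to approximate each factor at accuracy $e^{-CN}$. Q.E.D.

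**Proof of Theorem 4.2.** Put $x_1=-1$, $x_0=x_1-\rho(x_1)/2$, and $x_{i+1}=x_i+\rho(x_i)/2$ for $i\ge1$. Let $K$ be the first index with $x_K\ge1$. By the Lipschitz condition, $\rho$ is comparable to $|J_i|$ on $J_i=[x_{i-1},x_{i+1}]$, and

$$K\le4\int_{-1}^1dx/\rho\le8e^L .$$

Let $\omega_i(x)=\omega\{(x-x_i)/(x_{i+1}-x_i)\}$. For integers $0\le a<L$ and $0\le i\le K$, define

$$S_{a,i}(x)=\int_{-1}^x\exp\{(a+\omega_i)u/L\}.$$

On $[-1,1]$ we have $\omega_0=0$ and $\omega_K=1$. So on that interval $S_{0,0}$ is a translation, $S_{a,K}=S_{a+1,0}$, and $S_{L-1,K}=S$ up to an additive constant. Thus, up to translations, $S$ is the composition of the $LK$ maps

$$T_{a,i}=S_{a,i}\circ S_{a,i-1}^{-1},\qquad\log T_{a,i}'=\{(\omega_i-\omega_{i-1})u/L\}\circ S_{a,i-1}^{-1}.$$

The last function vanishes outside $S_{a,i-1}(J_i)$.

Rescale $J_i$ and $S_{a,i-1}(J_i)$ to $[-1,1]$. The functions $u/L$, $u-u(x_i)$, $\omega_i$ and $\omega_{i-1}$ become $C$-regular there, with $C$ absolute. Since $a/L\le1$, so does the log-derivative of the rescaled $S_{a,i-1}$. Hence so does $\log T_{a,i}'$.

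Because $|u|\le L$ and $\rho\ge e^{-L}$, the interval on which $T_{a,i}$ is needed lies in $[-e^{CL},e^{CL}]$ after rescaling. For the same reason, the tails $S\circ S_{a,i}^{-1}$ satisfy the hypothesis of Lemma A.2 with $H\le e^{CL}$. Apply Lemma A.5 to each factor, with $N$ a large multiple of $L$, and then apply Lemma A.2. The total cost is at most $KL^C$.

For $S^{-1}$, use the inverse factors in the opposite order. The same argument applies with $S_{a,i}$ and $S_{a,i-1}$ exchanged. Q.E.D.

**Proof of (2.2).** Let $P\in\mathcal P_{k,L}$ and $\epsilon=\|f-P\|_1+\tau_L(f)$. Rescale $[-e^L,e^L]$ to $[-1,1]$, transforming $f$ and $P$ as densities. Let $P^*$ be $P$ clipped to the range $[e^{-L},e^{2L}]$ on $[-1,1]$, and zero elsewhere. Clipping is a contraction, so $\|f-P^*\|_1\le2\epsilon$.

Let $Z$ consist of $\pm1$, the knots of $P$, and, for each nonconstant piece, the real parts of its complex zeros and the real points where it equals a clipping level. Then $|Z|\le5kL$. Let $d(x)=\operatorname{dist}(x,Z)$. Put $u_0=\log P^*$ on $[-1,1]$ and $u_0=0$ elsewhere. Factoring the pieces shows that, off $Z$,

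$$|u_0|\le2L,\qquad|u_0^{(j)}|\le L\,(j-1)!\,d^{-j}\quad(j\ge1).$$

Let $\gamma=e^{-5L}$. Between consecutive points $z<z'$ of $Z$ put

$$u(x)=u_0(x)\,\omega\{2-(x-z)/\gamma\}\,\omega\{2-(z'-x)/\gamma\},$$

and put $u=0$ elsewhere. Then $u$ satisfies the hypotheses of Theorem 4.2, with $L$ replaced by any sufficiently large multiple of $L$, and with

$$\rho=(c/L)\min\{1,\max(d,\gamma)\},\qquad\int_{-1}^1dx/\rho\le CkL^3 .$$

Also $u=u_0$ where $d\ge2\gamma$, so

$$\int_{-1}^1|e^u-P^*|\le4\gamma|Z|e^{2L}\le Ce^{-L}.$$

Normalize $e^u$ to a density on $[-1,1]$ and undo the rescaling. Let $S_f$ be the resulting distribution function, regarded as a diffeomorphism from $[-e^L,e^L]$ onto $[0,1]$. Then $\|f-S_f'\|_1\le C\epsilon$. The same construction for $q$, with one piece and with $CL$ in place of $L$, gives $S_q$ with $\|q-S_q'\|_1\le Ce^{-L}$.

By Theorem 4.2, approximate $S_f$ and $S_q^{-1}$ at accuracy $e^{-C'L}$ by compositions $W_1$ and $W_2$ with matching endpoints. Then $W=W_2\circ W_1$ has at most $kL^C$ steps. Apply Lemma A.2 to $S_f=S_q\circ S_q^{-1}\circ S_f$, leaving the outer factor unchanged. Here $H\le e^{CL}$, with $C$ independent of $C'$. For $C'$ large we get $\Delta(S_q\circ W,S_f)\le e^{-L}$.

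The density $S_q'(W)W'$ is therefore within $2e^{-L}$ of $S_f'$ in $L^1$. By a change of variables, it is within $\|q-S_q'\|_1$ of $q_W$. Hence $\|f-q_W\|_1\le C\epsilon$. This completes the proof of Theorem 2.1. Q.E.D.

**Proof of Corollary 2.1.** Take $L$ to be a large multiple of $\log k$. If $\sigma_{k,r}(f)=O(k^{-s})$, then (2.2) gives

$$e_m(f)=O(m^{-s}\log^Cm).\tag{A.10}$$

Conversely, suppose $e_k(f)=O(k^{-s})$. Then (A.3) with $t=\lceil k^{s/r}\rceil$ gives error $O(k^{-s})$ with $O(k^{1+s/r}\log k)$ pieces of degree $r$. Let $r\to\infty$. Q.E.D.

For the statistical results, write $\ell=\log n$ and let $\mu$ be the law of $X_1$. With probability at least $1-1/n$,

$$|\mu_n(S)-\mu(S)|\le4(k\ell/n)^{1/2}\quad\text{for all }k\ge1\text{ and all unions }S\text{ of at most }k\text{ intervals.}\tag{A.11}$$

To see this, reduce to uniform observations by the quantile transformation, and assume $k\le n$. Rounding endpoints inward or outward to multiples of $1/n$ changes $\mu(S)$ by at most $2k/n$. There are at most $(n+1)^{2k}$ rounded sets. Hoeffding's inequality at level $\{2k\log(n+1)/n\}^{1/2}$ then gives a total failure probability of at most $\sum_k2(n+1)^{-2k}\le1/n$.

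Below, Lemma A.1 is used with $|Z|\le Cn$. Under A1 we can then take $l=\lceil C\ell\rceil$ so that (A.1) gives $\mu(\Omega^c)\le1/n$.

**Proof of Theorem 2.2.** We may assume $m\le n$. Write $\hat f_{W,h}=n^{-1}\sum_{i=1}^n\kappa(\cdot,X_i)$, and put

$$\Psi(\kappa)=\int\Big\{f-n^{-1}\sum_i\kappa(\cdot,X_i)\Big\}_+ .$$

The estimate has total mass $\mu_n(I)$, where $I=W^{-1}[-n,n]$. Hence

$$\|\hat f_{W,h}-f\|_1=2\Psi(\kappa)-1+\mu_n(I).$$

By (A.11), it suffices to bound $|\Psi(\kappa)-E\Psi(\kappa)|$.

Use Lemma A.1 with $Z=\operatorname{Re}\Sigma_W\cup W^{-1}\{\pm n,\pm2n\}$. There are at most $Cm\ell$ intervals. For $j=1,2$, let $\Omega_j$ be the union of those contained in $W^{-1}[-jn,jn]$.

For $J\subset\Omega_2$, (A.2) gives $|W|\le Cn$ on $D_J$. Expand $W$ in powers of $(x-x_J)/|J|$, where $x_J$ is the midpoint. Truncate at degree $C\ell$ and round the coefficients to multiples of $n^{-C}$. For any prescribed $b$, this gives a piecewise polynomial $V$ with $|V-W|+|V'-W'|\le n^{-b}$ on $\Omega_2$. Round $h$ to $\tilde h\in[1/n,1]$ with the same accuracy, and put

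$$\tilde\kappa(x,y)=|V'(x)|\,\varphi_{\tilde h}\{V(x)-V(y)\}\,1_{\Omega_2}(x)\,1_{\Omega_1}(y).$$

The length of $\Omega_2$ and the supremum of $W'$ on it are bounded by powers of $n$ that do not depend on $b$. For $y\in\Omega_1$, the mass of $\kappa(\cdot,y)$ on $\Omega\setminus\Omega_2$ is at most $\Pr\{|N(0,1)|\ge n\}$. For $y\in\Omega\setminus\Omega_1$, both kernels vanish. So for $b$ large,

$$\int_\Omega|\kappa(x,y)-\tilde\kappa(x,y)|\,dx\le2/n\quad(y\in\Omega),\qquad\int\tilde\kappa(x,y)\,dx\le2\quad(y\in\mathbb R).$$

It follows that

$$|\Psi(\kappa)-\Psi(\tilde\kappa)|\le\mu(\Omega^c)+2/n+\mu_n(\Omega^c).$$

The right side has expectation at most $4/n$. Since $\Omega^c$ is a union of at most $Cm\ell$ intervals, the right side is at most $C(m\ell^2/n)^{1/2}$ on the event (A.11).

Each $\tilde\kappa$ is specified by at most $Cm\ell^2$ numbers, each taking at most $n^C$ values. So as $W$ and $h$ vary, $\tilde\kappa$ ranges over a nonrandom set of size at most $\exp(Cm\ell^3)$. Changing one observation changes $\Psi(\tilde\kappa)$ by at most $4/n$. McDiarmid's inequality gives

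$$\Pr\{|\Psi(\tilde\kappa)-E\Psi(\tilde\kappa)|>t\}\le2e^{-nt^2/8}.$$

Take $t=C'(m\ell^3/n)^{1/2}$ and sum over $\tilde\kappa$ and $m$. For $C'$ large, the total is at most $1/n$. Q.E.D.

**Proof of Theorem 2.3.** Work on the event of the last proof, which includes (A.11). Let $m^*=\lceil n\epsilon_n^2/\ell\rceil$. Then $m^*\le2n\epsilon_n^2/\ell\le Cn$. Also $m^*$ is at least the minimizer in the definition of $\epsilon_n$, so $e_{m^*}(f)<\epsilon_n$.

By Scheffé's lemma, $q_W$ is continuous in $L^1$ as a function of the parameters. So some $W^*\in\mathcal J_{m^*}$ with rational parameters has $\|f-q_{W^*}\|_1\le\epsilon_n$. For $k\ge m^*$,

$$D_k(W^*)\le4(k\ell/n)^{1/2}+\epsilon_n\le5(k\ell/n)^{1/2}.$$

Hence $\hat m\le m^*$.

Use Lemma A.1 with one set $Z$ serving both $W^*$ and $\hat W$, and with $t=1$ and $r=\lceil\ell\rceil$. We get piecewise polynomials $P^*$ and $\hat P$ on the same family of at most $Cm^*\ell$ intervals, with

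$$\int_\Omega|(f-q_{\hat W})-(P^*-\hat P)|\le\epsilon_n+C/n .$$

The set $S=\{P^*>\hat P\}$ is a union of at most $k=\lceil Cm^*\ell^2\rceil$ intervals, and $k\ge\hat m$. By (A.11) and the stopping rule,

$$\tfrac12\|f-q_{\hat W}\|_1=\int(f-q_{\hat W})_+\le\int_S(f-q_{\hat W})+2\epsilon_n+\frac Cn\le9(k\ell/n)^{1/2}+2\epsilon_n+\frac Cn .$$

This proves (2.4).

Now fix $W$. If the data had density $q_W$, the risk of (1.1) would be $r_n(h)$, by a change of variables. Couple samples from $f$ and $q_W$ so that each pair of observations differs with probability $\|f-q_W\|_1/2$. Each differing pair changes the estimate by at most $2/n$ in $L^1$. Therefore

$$|R_n(W,h)-r_n(h)|\le2\|f-q_W\|_1\quad\text{for all }W\text{ and }h.$$

Combining this with (2.4) and with Theorem 2.2 at $m=m^*$ gives (2.5). Q.E.D.

**Proof of Theorem 3.1.** (1) Choose $s$ with $2<s<s(f)$. By Corollary 2.1, $\epsilon_n=O\{(\ell/n)^{s/(2s+1)}\}$. So $\epsilon_n\ell=o(n^{-2/5})$ and $n\epsilon_n^2=o(n^{1/5})$. Since $r_n(h_n)\ge cn^{-2/5}$, the result follows from Theorem 2.3.

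(2) Write $W=W_n$, $h=h_n$ and $j_0=\lceil2/h\rceil$. Use Lemma A.1 with

$$Z=\operatorname{Re}\Sigma_W\cup\{W^{-1}(jh):|j|\le j_0\},$$

which has $O(n^{1/5})$ points. Let $v$ be $\hat f_{W,h}$ restricted to $W^{-1}[-j_0h,j_0h]$. The hypotheses give $\|f-v\|_1=O(n^{-2/5})$.

Each $J$ inside that interval has $|W(J)|\le h$, so $\operatorname{diam}W(D_J)\le Ch$ by (A.2). For real $a$ and bounded complex $\zeta$ we have $|\varphi_1(a+\zeta)|\le C\varphi_1(a/2)$. Hence

$$\sup_{D_J}|v_J|\le C\inf_J\hat f_{W,2h},$$

and so $M(v)\le C$. Apply part (1) of the lemma with $t=\lceil n^{2/(5r)}\rceil$. This approximates $f$ to within $O(n^{-2/5})$ by $O(n^{1/5+2/(5r)}\ell)$ pieces of degree $r$. Letting $r\to\infty$ gives $s(f)\ge2$. Q.E.D.

**Proof of Corollary 3.1.** The ball is bounded in $L^{1+\delta}$ for some $\delta>0$, and $\sigma_{k,r}(f)\le Ck^{-s}$ uniformly on it when $r\ge s$ (DeVore 1998, Section 6). So A1 and (A.10) hold uniformly. Take $m\asymp n^{1/(2s+1)}$ in the definition of $\epsilon_n$, and apply (2.4). Q.E.D.

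**Proof of Corollary 3.2.** Assumption A1 holds. Let $Z$ contain the centers of the normal and Student components and the finite support endpoints of the others. In Lemma A.1, each disc $D_J$ lies within angle $\pi/6$ of the real axis, as seen from any point of $Z$. The explicit formulas for the components then show that $f$ continues to $D_J$ with modulus at most $2^{Cl}$. So $M(f)\le2^{Cl}$.

Part (1) of the lemma and (A.1) now give $\sigma_{Cl,Cl}(f)\le Ce^{-cl}$. Inequality (2.2), with $k=L=Cl$, yields the bound on $e_m(f)$. The rest follows from (2.4) and Corollary 2.1. Q.E.D.
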